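# Quadratically converging fixed point methods can be accelerated (but in infinite dimensions usually by only finitely many steps)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration typically slows down fixed point iterations that already converge quadratically. We ask whether the fault lies with the method or with the problem. For analytic iterations of order $p\ge2$ on a Hilbert space, we determine the least number of evaluations that any deterministic method needs, up to an additive constant independent of the dimension. The optimum is attained by Anderson's algorithm after one change in its Gram matrix. The modified algorithm multiplies the order-$p$ error constant by the gain of the optimization stage, with no assumption on the coefficients or on linear independence. In $\mathbb R^n$ it raises the order above $p$. In infinite dimensions the order cannot be raised, and the total number of steps that can be saved is comparable to an explicit series that measures the compactness of the nonlinearity.

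## 1 Introduction

We study the acceleration of a fixed point iteration $x_{k+1}=g(x_k)$ that converges with order $p\ge 2$, the main example being Newton's method. Anderson acceleration [1] replaces $g(x_k)$ by an affine combination of earlier values of $g$, chosen by a least-squares problem for the residuals. Evans, Pollock, Rebholz and Xiao [8] showed that the gain $\theta_k$ of this problem multiplies the linear term of the residual. Their estimate also contains quadratic terms from earlier steps, which they identify as a barrier to accelerating quadratically convergent iterations. Later work quantifies the resulting loss [13, 14, 17], or removes it by switching the acceleration off near the solution [7].

These results concern one algorithm, and they do not say whether the history of a quadratically convergent iteration contains anything of use. For scalar problems it does, as classical extrapolation and inverse interpolation show [12, 15]. For root finding, Brent, Winograd and Wolfe [3] found the optimal order with memory in one variable, and Woźniakowski [16] and Jankowska [10] studied how the order in several variables depends on the position of the points. The recent optimality theorems [5, 6] treat methods without memory. To our knowledge, the best possible acceleration of a superlinear iteration has not been determined.

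The purpose of this paper is to determine it. We describe the nonlinearity by a diagonal operator $\Lambda$ with entries $1=\lambda_1\ge\lambda_2\ge\dots\ge0$, and assume that $g(x)$ depends analytically on $\Lambda x$. We prove that the best guaranteed number of correct digits after $k$ evaluations is, up to constant factors, the number $b_k$ given by
$$b_0=1,\qquad b_{k+1}=\tau_{n_k}b_k,\qquad n_k=\#\{j:\lambda_j>e^{-b_k}\}.\tag{1.1}$$
Here $\tau_\infty=p$, and for finite $n$ the number $\tau_n>p$ solves
$$\tau=p+\sum_{d\ge p}\tau^{-K_d},\qquad K_d=\binom{n+d}{n}-\binom{n+p-1}{n}.\tag{1.2}$$
Thus quadratic convergence can be raised to order $2.1117$ in the plane, and no further. If $\Lambda$ has infinite rank the optimal order is $p$, and the finer question is how many steps can be saved. For $p=2$, this number stays bounded as the tolerance tends to zero if and only if
$$\sum_{n\ge1}2^{-n(n+1)/2}\log\log(e^e/\lambda_{n+1})<\infty .$$

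Several ingredients come from elsewhere. Minimizing a worst-case error in a reproducing kernel space is optimal recovery [9], and it has been used for Richardson extrapolation in [11]. Our kernel is a truncation of the Drury–Arveson kernel [2]. Bounding a product of successive distances by a volume is familiar from greedy approximation [18]. Perturbing a function so that its earlier values are kept is the adversary method of [3]. The work here lies in a volume estimate that needs no general position, and in a matching potential function that controls arbitrary query points while the effective dimension grows.

The algorithm is stated in §2, and §3 contains the technical estimates. The convergence rates are proved in §4 and the lower bound in §5. Examples follow in §6.

## 2 Anderson acceleration with a lifted Gram matrix

Let $X$ be a real separable Hilbert space with orthonormal basis $(e_j)$. Let $\Lambda e_j=\lambda_je_j$ with $1=\lambda_1\ge\lambda_2\ge\dots\ge0$, and put $\lambda_j=0$ for $j>\dim X$. The choice $\Lambda=I$ is allowed. Fix an integer $p\ge2$. As in [8], the residuals are $w_{k+1}=g(x_k)-x_k$.

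**Algorithm 2.1** (Lifted Anderson iteration with depth $0\le m\le\infty$).

Choose $x_0$ and set $R=2\|w_1\|$. For $k=0,1,2,\dots$, stop if $w_{k+1}=0$. Otherwise set $m_k=\min\{k,m\}$ and do the following.

[a.] Set $v_k=\Lambda w_{k+1}/R$.

[b.] Minimize $\sum_{i,j=k-m_k}^k\alpha_i\alpha_jG_{ij}$ subject to $\sum_j\alpha_j=1$, where
$$G_{ij}=\frac{(v_i,v_j)^p}{1-(v_i,v_j)}.$$

[c.] Set $x_{k+1}=\sum_{j=k-m_k}^k\alpha_jg(x_j)$.

Undamped Anderson acceleration is the same algorithm with $G_{ij}=(v_i,v_j)$, so both use the same evaluations and inner products. Any minimizer may be taken in [b].

Let $X^{\otimes d}$ denote the Hilbert tensor power. For $\|v\|\le\frac12$ define
$$\psi(v)=(v^{\otimes d})_{d\ge p}\in\mathcal F=\bigoplus_{d\ge p}X^{\otimes d},\qquad \|\psi(v)\|=\frac{\|v\|^p}{\sqrt{1-\|v\|^2}}\le2\|v\|^p.$$
Then $G_{ij}=(\psi(v_i),\psi(v_j))$. The optimized objective $\mu_k$ and the gain $\theta_k\in[0,1]$ are defined by
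$$\mu_k=\Big\|\sum_j\alpha_j\psi(v_j)\Big\|=\theta_k\|\psi(v_k)\|.$$
So $\mu_k$ is the distance from $0$ to the affine hull of the stored vectors $\psi(v_j)$.

## 3 Technical preliminaries

**Assumption 3.1.** There are $\kappa\ge1$ and linear operators $B_d:X^{\otimes d}\to X$ with $\|B_d\|\le\kappa^d$ such that
$$g(x)=x^*+\sum_{d\ge p}B_d\big(\Lambda(x-x^*)\big)^{\otimes d}\qquad\text{for }\|x-x^*\|<1/\kappa .$$

For $X=\mathbb R^n$ and $\Lambda=I$, this says only that $g$ is analytic near its fixed point and that its derivatives of orders $1,\dots,p-1$ vanish there. Throughout, $c$ and $C$ are positive constants that depend only on $p$. Constants in $O(\cdot)$ may also depend on $\kappa$.

### 3.1 Expansion in the residual

**Lemma 3.2.** Let $B(y)=\sum_{d\ge p}B_dy^{\otimes d}$ with $\|B_d\|\le\kappa^d$. There is a series $A$ of the same form, with $A_p=(-1)^pB_p$ and $\|A_d\|\le\hat\kappa^d$, such that for small $z$ and $u$,
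$$z=B(\Lambda(z-u))\quad\Longrightarrow\quad z=A(\Lambda u).$$
The constant $\hat\kappa$ and the required smallness depend only on $p$ and $\kappa$.

*Proof.* Solve $A(y)=B(\Lambda A(y)-y)$ degree by degree. With $Y_1=-I$ and $Y_i=\Lambda A_i$ for $i\ge2$, this gives
$$A_d=\sum_{j\ge p}\ \sum_{i_1+\dots+i_j=d}B_j(Y_{i_1}\otimes\dots\otimes Y_{i_j}).$$
Operator norms are multiplicative under tensor products. Hence $\|A_d\|$ is at most the $d$th Taylor coefficient of the solution of $a=\sum_{j\ge p}\kappa^j(a+t)^j$, $a(0)=0$. This solution is analytic at $t=0$ by the implicit function theorem. So $A$ converges and solves the equation for small $y$. The small solution is unique, because $z\mapsto B(\Lambda z-y)$ is a contraction near $0$. ∎

**Lemma 3.3.** Under Assumption 3.1, let $\|x_0-x^*\|\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(p,\kappa)$ is small. Put $r_0=\frac12$ and $r_{k+1}=\mu_k/4$. Then Algorithm 2.1 is well defined, and
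$$\|x_{k+1}-x^*\|\le R^p\big(\|B_p\|+O(R)\big)\mu_k,\tag{3.1}$$
$$\|w_{k+1}\|\le Rr_k,\qquad \|x_{k+1}-x^*\|\le\tfrac12Rr_{k+1},\qquad r_{k+1}\le\tfrac12r_k^p.\tag{3.2}$$

*Proof.* Near $x^*$ we have $\|g(x)-x\|=(1+O(\|x-x^*\|))\|x-x^*\|$, and we may assume that the two norms are within a factor $2$. Apply Lemma 3.2 with $z=g(x_j)-x^*$ and $u=w_{j+1}$. This gives
$$g(x_j)-x^*=R\,L\psi(v_j),$$
where $L:\mathcal F\to X$ has components $R^{d-1}A_d$. Thus $\|L\|\le R^{p-1}(\|B_p\|+O(R))$, which is at most $\frac18$ for small $\varepsilon_0$.

Since $\sum\alpha_j=1$, we have $x_{k+1}-x^*=RL\sum\alpha_j\psi(v_j)$. This proves (3.1), the middle bound in (3.2), and $\|w_{k+2}\|\le Rr_{k+1}$. The last bound follows from $\mu_k\le\|\psi(v_k)\|\le2r_k^p$. In particular $x_{k+1}$ is closer to $x^*$ than $x_0$ is, so the argument continues by induction. ∎

If $\mu_k=0$ then $x_{k+1}=x^*$. We therefore assume that all $r_k>0$, and write $\ell_k=\log(1/r_k)$. By (3.2), $\ell_{k+1}\ge p\ell_k$.

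### 3.2 Counting monomials

There are $N_d=\binom{n+d-1}{d}$ monomials of degree $d$ in $n$ variables, and $K_d=N_p+\dots+N_d$. Write $N(n)=N_p\ge n$. Let $d_1\le d_2\le\cdots$ list each $d\ge p$ exactly $N_d$ times. Then $d_i\le d$ if and only if $i\le K_d$, and $d_i<p+i$. For $n=\infty$ put $d_i=p$.

Since $d_i=p+\#\{d\ge p:K_d<i\}$, equation (1.2) is equivalent to
$$\sum_{i\ge1}(d_i-1)\,\tau_n^{-i}=1.\tag{3.3}$$
It follows that $\tau_n$ is nonincreasing in $n$. With $N=N(n)$, equation (1.2) gives $\tau_n^{-N}\le\tau_n-p\le2\tau_n^{-N}$. Hence $(\tau_n/p)^N\le\exp(2Np^{-N-1})\le2$, and
$$\tfrac12\,p^{-N(n)}\le\tau_n-p\le2\,p^{-N(n)}.\tag{3.4}$$
In particular $2b_k\le b_{k+1}\le(p+1)b_k$.

### 3.3 Relating consecutive residuals through a volume

We write $\operatorname{vol}$ for the square root of the Gram determinant, and $P$ for the orthogonal projection onto $X_n=\operatorname{span}(e_1,\dots,e_n)$.

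**Lemma 3.4.** In the setting of Lemma 3.3, let $1\le M\le m_k+1$. Suppose that $n=\infty$, or that $n\le\dim X$ and $\lambda_{n+1}\le r_k^3$. Then
$$\ell_{k+1}\ge\sum_{i=1}^M(d_i-1)\,\ell_{k+1-i}+\ell_{k+1-M}.\tag{3.5}$$

*Proof.* If $n=\infty$ or $k=0$, this follows by iterating $\ell_{j+1}\ge p\ell_j$. Otherwise put $a=k+1-M$, $\psi_j=\psi(v_j)$ and $U=\operatorname{vol}(\psi_a,\dots,\psi_k)$. We bound $U$ from both sides.

*Lower bound.* Subtracting $\psi_a$ from the other vectors shows that
$$U=\operatorname{dist}\big(0,\operatorname{aff}(\psi_a,\dots,\psi_k)\big)\prod_{j=a+1}^k\operatorname{dist}\big(\psi_j,\operatorname{aff}(\psi_a,\dots,\psi_{j-1})\big).$$
The first factor is at least $\mu_k=4r_{k+1}$. The vectors $\psi_a,\dots,\psi_{j-1}$ were all stored at step $j-1$. So the $j$th factor is at least $\mu_{j-1}-\|\psi_j\|\ge4r_j-2r_j^p\ge3r_j$. Therefore
$$U\ge3^M\,r_{a+1}\cdots r_{k+1}.\tag{3.6}$$

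*Upper bound.* Put $\rho_i=r_{k+1-i}$ and $D=d_M$. Then $\rho_i\le\rho_{i+1}/4$, $\rho_i\le\rho_{i+1}^2$ and $\rho_M\le\frac12$. Define
$$\beta_d=\prod_{l=p}^{d-1}2\rho_{K_l}\qquad(p\le d\le D).$$
These weights are nonincreasing, and $\beta_D\ge\rho_1\cdots\rho_M\ge\rho_1^2$. When $d$ increases by one, $\rho_i^d/\beta_d$ is multiplied by $\rho_i/(2\rho_{K_d})$. This factor is at least $2$ for $d<d_i$ and at most $\frac12$ for $d\ge d_i$. With $z_i=\rho_i^{d_i}/\beta_{d_i}$ we obtain
$$\rho_i^d/\beta_{\min\{d,D\}}\le2^{-|d-d_i|}z_i\qquad(d\ge p).\tag{3.7}$$

Let $W:\mathcal F\to\mathcal F$ be multiplication by $\beta_d$ on the symmetric $d$-tensors over $X_n$, for $p\le d\le D$, and by $\beta_D$ on the orthogonal complement of these spaces. Its $M$ largest singular values are $\beta_{d_1},\dots,\beta_{d_M}$.

Let $v=v_{k+1-i}$, so that $\|v\|\le\rho_i$ and $\|v-Pv\|\le\lambda_{n+1}\rho_i$. Then
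$$\sum_{d\ge p}\|v^{\otimes d}-(Pv)^{\otimes d}\|^2\le\lambda_{n+1}^2\sum_{d\ge p}d\rho_i^{2d}\le2p\,\rho_1^6\rho_i^{2p}\le\beta_D^2z_i^2 .$$
The last step uses $\rho_1\le r_1\le2^{-p-1}$ and $\rho_i^p\le z_i$. Together with (3.7), this gives
$$\|W^{-1}\psi(v)\|^2\le\big(\tfrac53+1\big)z_i^2\le4z_i^2.$$
By Hadamard's inequality, $U\le\prod_i2\beta_{d_i}z_i=2^M\prod_i\rho_i^{d_i}$. Comparing with (3.6) and taking logarithms proves (3.5). ∎

The lemma needs no lower bound on the angles between the vectors $\psi_j$. If they are nearly dependent, then (3.6) shows that one of the recent steps was already unusually accurate.

## 4 Convergence rates

In this section Assumption 3.1 holds and $\|x_0-x^*\|\le\varepsilon_0$. The first result is the counterpart for order $p$ of the estimate in [8]. It has no terms from earlier steps.

**Theorem 4.1** (Convergence of the residual). For every depth $m$ and every $k\ge1$,
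$$\|w_{k+2}\|\le\theta_k\big(\|B_p\|+O(R)\big)\|w_{k+1}\|^p .$$

*Proof.* By (3.1), $\|v_k\|=O(R)$ for $k\ge1$. Hence $\mu_k\le\theta_k(1+O(R))R^{-p}\|w_{k+1}\|^p$. Insert this in (3.1) and use $\|w_{k+2}\|\le(1+O(R))\|x_{k+1}-x^*\|$. ∎

**Theorem 4.2** (Rate with full depth). If $m=\infty$, then $\|x_k-x^*\|\le Re^{-cb_k}$ for all $k\ge1$.

*Proof.* Let $c_k=\min_{j\le k}\ell_j/b_j\le\log2$. By (3.2) it suffices to bound $c_k$ from below. We always have $c_{k+1}\ge c_k/2$. If $\ell_k\ge b_{k+1}$, then $c_{k+1}=c_k$.

Otherwise $3\ell_k\le b_{k+3}$, and Lemma 3.4 applies with $n=n_{k+3}$ and $M=k+1$. Put $q_i=(d_i-1)\tau_n^{-i}$. Then $\sum q_i=1$ and $q_i\le\bar q_i:=(p+i)p^{-i}$. The numbers $\omega_j=\log\tau_{n_j}$ are nonincreasing, with total variation at most $1$. By (3.5),
$$\frac{\ell_{k+1}}{b_{k+1}}\ge c_k\sum_{i=1}^{k+1}q_i\exp\Big(-\sum_{j=k+1-i}^k(\omega_j-\omega_{k+3})\Big)\ge c_k(1-\epsilon_k),$$
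where
$$\epsilon_k=\sum_{i>k+1}\bar q_i+\sum_{i=1}^{k+1}i\,\bar q_i\,(\omega_{k+1-i}-\omega_{k+3}).$$
Summing over $k$ gives $\sum_k\epsilon_k\le\sum_i\big(i+i(i+2)\big)\bar q_i\le C$. In all cases
$$c_{k+1}\ge c_k\max\{\tfrac12,1-\epsilon_k\}\ge c_ke^{-2\epsilon_k},$$
and so $c_k\ge c$. ∎

The *R-order* of a convergent sequence is $\liminf_k(\log(1/\|x_k-x^*\|))^{1/k}$. In finite dimensions a finite depth is enough to raise it.

**Proposition 4.3** (Finite depth). If $\Lambda$ has finite rank $n$ and $m<\infty$, then the R-order is at least the positive root $t_m$ of
$$\sum_{i=1}^{m+1}(d_i-1)t^{-i}+t^{-m-1}=1 .$$
Moreover $t_m>p$ for $m\ge N(n)$, and $t_m\to\tau_n$ as $m\to\infty$.

*Proof.* For $k\ge m$, inequality (3.5) holds with $M=m+1$. By induction, $\ell_kt_m^{-k}$ is bounded below by a positive number. The left side of the equation is decreasing in $t$. At $t=p$ it equals $1+\sum_{i\le m+1}(d_i-p)p^{-i}$, which exceeds $1$ when $m\ge N(n)$. As $m\to\infty$ it converges to the series in (3.3). ∎

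In infinite dimensions, compactness is enough to drive the error constant to zero.

**Proposition 4.4.** If $\lambda_j\to0$ and $m=\infty$, then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|^p)$.

*Proof.* Put $u_k=\|w_{k+1}\|/R$ and $\xi_k=\psi(v_k)/u_k^p$. The degree-$p$ parts of the $\xi_k$ lie in a compact set, because $\Lambda$ is compact. The remaining parts tend to zero. So $(\xi_k)$ is precompact, and $\min_{j<k}\|\xi_k-\xi_j\|\to0$.

Since $u_{k+1}\le\mu_k/4\le u_k^p/2$, we have $t=(u_k/u_j)^p\le\frac12$ for $j<k$. The admissible weights $\alpha_k=1/(1-t)$ and $\alpha_j=-t/(1-t)$ give $\mu_k\le2u_k^p\|\xi_k-\xi_j\|$. Now apply (3.1). ∎

## 5 A barrier for all methods

A *method* is any deterministic rule that chooses $x_{k+1}\in X$ from $x_0,g(x_0),\dots,x_k,g(x_k)$. It may depend on $p$ and $\Lambda$, and it need not be continuous. A query outside the domain of $g$ returns no value.

**Theorem 5.1** (Lower bound). Let a method start at $x_0=0$, and let $0<\varepsilon\le1/32$. There is a map $g$ of the ball $\|x\|\le\frac14$ into itself, with Lipschitz constant at most $4\varepsilon$ and fixed point $\|x^*\|\le\varepsilon$, such that
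$$\|x_k-x^*\|\ge\varepsilon^{Cb_k}\qquad\text{for all }k\ge0 .$$
This map satisfies Assumption 3.1 with a constant $\kappa$ that depends only on $p$.

### 5.1 A potential function

Let $\mathcal H$ be the Hilbert space of series
$$f(y)=T_0+\sum_{d\ge p}(T_d,y^{\otimes d}),\qquad\|f\|^2=\sum_d\|T_d\|^2<\infty,$$
with symmetric tensors $T_d$. Symmetrization is an orthogonal projection. Hence
$$\|fH\|\le\|f\|\,\|H\|\quad\text{for every homogeneous }H\in\mathcal H.\tag{5.1}$$

Fix a finite $n$ with $\lambda_n>0$. Let $\mathcal Y$ be a finite set of *nodes* $y$ with $\|y\|\le\frac12$ and $Py\ne0$. Let $I_0$ consist of the $f\in\mathcal H$ that depend only on $Py$ and vanish on $\mathcal Y$. For $d\ge p$, let $I_d\subset I_0$ consist of those with $T_l=0$ for all $l<d$. Define
$$E_d(y)=\max\{f(y):f\in I_d,\ \|f\|\le1\},\qquad\delta=E_0(0)\le1 .$$
We have $\delta>0$, since $\prod_{y'\in\mathcal Y}\big(1-(Py',y)^p/\|Py'\|^{2p}\big)$ belongs to $I_0$. Let $f_0\in I_0$ be the unit vector with $f_0(0)=\delta$.

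For $d\in\{0,p,p+1,\dots\}$, let $\pi_df=\Lambda^{\otimes d}T_d$. This maps $I_d$ into the symmetric $d$-tensors over $X_n$. Its kernel is $I_{d^+}$, where $0^+=p$ and $d^+=d+1$ otherwise. Put $\sigma_d=\|\pi_d\|$.

List the singular values of $\pi_0,\pi_p,\pi_{p+1},\dots$ as $s_0,s_1,s_2,\dots$, in decreasing order within each block. Then $s_0=\delta$, and $s_i$ belongs to degree $d_i$. Multiplying $f_0$ by homogeneous polynomials and using (5.1) and $\lambda_1=1$, we find
$$\delta\lambda_n^{d_i}\le s_i\le1,\qquad\sigma_d\ge\delta .\tag{5.2}$$
Multiplying the maximizer for $E_0(y)$ by $(Py/\|Py\|,\cdot)^d$ gives
$$E_d(y)\ge\|Py\|^dE_0(y).\tag{5.3}$$

With $a_i=\log(1/s_i)$ and $S_i=a_0+\dots+a_{i-1}$, the potential is
$$\Phi_n(\mathcal Y)=\sum_{i\ge0}\tau_n^{-i}a_i=(\tau_n-1)\sum_{i\ge1}\tau_n^{-i}S_i .$$
It is finite by (5.2), and $\Phi_n(\mathcal Y)\ge a_0=\log(1/\delta)$.

**Lemma 5.2** (Adding a node). Let $0<\gamma\le1$, and let $y$ be a node with
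$$E_d(y)\ge\gamma^{d^2}\sigma_d\,\delta^{d-1}E_0(y)\qquad\text{for all }d\ge p.\tag{5.4}$$
Then $\Phi_n(\mathcal Y\cup\{y\})\le\tau_n\Phi_n(\mathcal Y)+C\log(1/\gamma)$.

*Proof.* If $E_0(y)=0$, the spaces $I_d$ do not change. Otherwise all $E_d(y)$ are positive, and we denote the new quantities by primes.

In $I_d$, consider the Riesz representers of the coordinates of $\pi_d$, together with the representer of evaluation at $y$. Compute their volume twice, taking the evaluation first and then last. This gives
$$E_d(y)\prod_{\text{block }d}s_i'=E_{d^+}(y)\prod_{\text{block }d}s_i .\tag{5.5}$$
Also, $I_d'$ has codimension one in $I_d$. By interlacing, $s_i'\ge s_{i+1}$ whenever $i$ and $i+1$ are in the same block.

Fix $i\ge1$ and let $d=d_i$. The indices $0,\dots,i-1$ consist of all blocks of degree below $d$ and a proper initial part of block $d$, possibly empty. Apply (5.5) to the complete blocks and interlacing to the rest. With (5.4), this gives
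$$S_i'\le S_{i+1}+\log\frac{\sigma_dE_0(y)}{E_d(y)}\le S_{i+1}+(d_i-1)a_0+d_i^2\log\frac1\gamma .$$
Multiply by $\tau_n^{-i}$ and sum. We have $\sum_{i\ge1}\tau_n^{-i}S_{i+1}=\tau_n\sum_{i\ge1}\tau_n^{-i}S_i-a_0$. By (3.3), the terms in $a_0$ cancel. ∎

The next lemma shows that (5.4) can always be arranged by a small change in the residual.

**Lemma 5.3** (Choosing the node). Let $\|\hat w\|\le\frac38$ and $0<\eta\le\frac1{16}$.

(a) If $\|P\Lambda\hat w\|\ge\sqrt\delta/8$, then $y=\Lambda\hat w$ satisfies (5.4) with $\gamma=\frac18$.

(b) Otherwise there is $w$ with $\|w-\hat w\|\le\eta\delta$ such that $y=\Lambda w$ satisfies $\|Py\|\ge\eta\delta/3$, $f_0(y)\ge\delta/2$, and (5.4) with $\gamma=c\eta/n$.

*Proof.* Part (a) follows from (5.3), since $d/2\le d-1$ and $\sigma_d\le1$.

For (b), put $\beta=\eta\delta/3$ and $w'=\hat w\pm2\beta e_1$. Choose the sign so that $\rho:=\|P\Lambda w'\|\ge2\beta$. Let $\mathcal B$ be the ball of radius $\beta$ about $w'$ in the affine space $w'+X_n$. For $w\in\mathcal B$ and $y=\Lambda w$,
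$$\rho/2\le\|Py\|\le3\rho/2,\qquad\|Py\|\le\sqrt\delta/4 .$$
Every unit $f\in I_0$ therefore satisfies $|f(y)-f(0)|\le2\|Py\|^2\le\delta/8$. Hence $f_0(y)\ge\delta/2$ and $E_0(y)\le2\delta$.

Fix $d\ge p$ and put $\Gamma=e\sqrt n$. We claim that the inequality in (5.4) fails on at most a fraction $d^{-2}$ of the volume of $\mathcal B$. Since $\sum_{d\ge2}d^{-2}<1$, this proves the lemma.

Suppose first that $\rho\ge\sigma_d(2\Gamma)^{-d}/12$. Then $\|Py\|^d\ge(48\Gamma)^{-d^2}\sigma_d\delta^{d-1}$ by (5.2). So (5.3) gives the inequality on all of $\mathcal B$.

Otherwise $\|Py\|\le\sigma_d(2\Gamma)^{-d}/8$ on $\mathcal B$. Take a unit $f\in I_d$ with $\|\pi_df\|=\sigma_d$. By the polarization inequality, every entry of a symmetric $d$-tensor $T$ is at most $e^d\max_{\|u\|=1}|(T,u^{\otimes d})|$ in modulus. There are $n^d$ entries, so some unit $u\in X_n$ has $|(\pi_df,u^{\otimes d})|\ge\sigma_d\Gamma^{-d}$.

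Let $\varphi(t)=f(\Lambda(w+tu))$ on a chord of $\mathcal B$ parallel to $u$. The terms of degree $l>d$ contribute at most
$$\sum_{l>d}\binom ld\|Py\|^{l-d}\le2^{d+2}\|Py\|\le\tfrac12\sigma_d\Gamma^{-d}$$
to $\varphi^{(d)}/d!$. Thus $|\varphi^{(d)}|/d!\ge Q:=\frac12\sigma_d\Gamma^{-d}$ on the chord.

We now use the standard sublevel set argument (see [4]). If $\{|\varphi|\le Q\zeta^d\}$ has length $\nu>0$, it contains points $t_0,\dots,t_d$ with $|t_i-t_j|\ge|i-j|\nu/d$. Their divided difference gives $Q\le Q\zeta^d(2d/\nu)^d/d!$, and so $\nu\le2e\zeta$.

The central section of $\mathcal B$ has $(n-1)$-dimensional measure at most $n|\mathcal B|/\beta$. Take $\zeta=\beta/(2end^2)$. By Fubini's theorem, outside a fraction $d^{-2}$ of $\mathcal B$ we have
$$E_d(y)\ge Q\zeta^d\ge\frac14\Big(\frac{\eta}{6e^2n^{3/2}d^2}\Big)^d\sigma_d\,\delta^{d-1}E_0(y).$$
This implies the claim. ∎

**Lemma 5.4** (Raising the dimension). If $n<n'$ and $\lambda_{n'}>0$, then
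$$\Phi_{n'}(\mathcal Y)\le\Phi_n(\mathcal Y)+Cn2^{-n}\big(\Phi_n(\mathcal Y)+\log(1/\lambda_{n'})\big).$$

*Proof.* Let $N=N(n)$, and let primes refer to $n'$. The maps $\pi_0'$ and $\pi_p'$ extend $\pi_0$ and $\pi_p$. Hence $a_i'\le a_i$ for $0\le i\le N$. By (5.2), for all $i$,
$$a_i'\le\Phi_n+(p+i)\log(1/\lambda_{n'}).$$
By (3.4), $\tau_{n'}^{-i}-\tau_n^{-i}\le2ip^{-i-1-N}$. Therefore
$$\Phi_{n'}-\Phi_n\le\sum_{i\le N}2ip^{-i-1-N}a_i'+\sum_{i>N}p^{-i}a_i'\le CNp^{-N}\big(\Phi_n+\log(1/\lambda_{n'})\big).$$
Finally, $Np^{-N}\le n2^{-n}$. ∎

### 5.2 Proof of Theorem 5.1

*The family of maps.* Let $h\in\mathcal H\otimes X$ be an $X$-valued series with $\|h\|\le\varepsilon$. On $\|y\|\le\frac12$ it is bounded by $2\varepsilon$ and has Lipschitz constant at most $3\varepsilon$. For $\|x\|\le\frac14$, the equation
$$x+w=h(\Lambda w)\tag{5.6}$$
therefore has a unique solution with $\|w\|\le\frac12$, and this solution has $\|w\|\le\frac38$.

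Define $g_h(x)=x+w$. This map takes the ball into itself, has Lipschitz constant at most $4\varepsilon$, and fixes $x^*=h(0)$. Apply Lemma 3.2 to the series $h-h(0)$, with $z=g_h(x)-x^*$ and $u=x-x^*$. It shows that $g_h$ satisfies Assumption 3.1 with $\kappa=\kappa(p)$.

*The answers.* Start with $h_0=0$ and $\mathcal Y_0=\emptyset$. At step $k$, work in dimension $\nu_k=\min\{n_k,k+1\}$, with nodes $\mathcal Y_k$ and $\eta_k=2^{-k-3}\varepsilon$. If $\|x_k\|>\frac14$, change nothing. Otherwise let $\hat w$ solve (5.6) for $h_k$ and $x_k$, and apply Lemma 5.3.

In case (a), put $w_{k+1}=\hat w$ and $h_{k+1}=h_k$. In case (b), put $w_{k+1}=w$ and
$$h_{k+1}=h_k+\frac{x_k+w-h_k(\Lambda w)}{f_0(\Lambda w)}\,f_0 .$$
The numerator has norm at most $2\|w-\hat w\|\le2\eta_k\delta$, so $\|h_{k+1}-h_k\|\le4\eta_k$. In both cases, answer the query with $x_k+w_{k+1}$ and add $\Lambda w_{k+1}$ to the nodes.

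Since $\sum4\eta_k=\varepsilon$, all $h_k$ have norm at most $\varepsilon$, and they converge to some $h$. Each correction vanishes at the earlier nodes. Hence $g=g_h$ reproduces every answer.

*The estimate.* Put $\phi_k=\Phi_{\nu_k}(\mathcal Y_k)$. Then $\phi_0=0$. By (3.4), $\tau_{\nu_k}\le(1+2^{-k})\tau_{n_k}$. Let $\chi_k=C\nu_k2^{-\nu_k}$ if $\nu_{k+1}>\nu_k$, and $\chi_k=0$ otherwise. Then $\sum\chi_k\le C$. Since $\lambda_{\nu_{k+1}}>e^{-b_{k+1}}$, Lemmas 5.2 and 5.4 give
$$\frac{\phi_{k+1}}{b_{k+1}}\le(1+\chi_k)\Big((1+2^{-k})\frac{\phi_k}{b_k}+C2^{-k}\big(k+\log\tfrac1\varepsilon\big)\Big)+\chi_k .$$
It follows that $\phi_k\le Cb_k\log(1/\varepsilon)$.

For a query inside the ball, Lemma 5.3 gives
$$2\|x_k-x^*\|\ge\|w_{k+1}\|\ge\eta_ke^{-\phi_k}/3.$$
For a query outside it, $\|x_k-x^*\|\ge\frac18$. This proves the theorem. ∎

### 5.3 The optimal order and the number of steps saved

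Fix $\kappa$ as in Theorem 5.1, and fix $\varepsilon\le\min\{\varepsilon_0,1/32\}$. Consider the maps that satisfy Assumption 3.1 with this $\kappa$ and have $\|x_0-x^*\|\le\varepsilon$. Recall that $b_{k+1}\ge2b_k$. By Theorems 4.2 and 5.1, the least number of evaluations that guarantees an error of at most $e^{-T}$ is
$$\min\{k:b_k\ge T\}+O(1).$$
The bounded term depends only on $p$ and $\varepsilon$, and not on $X$ or $\Lambda$.

The plain iteration needs $\log_pT+O(1)$ evaluations in the worst case, as $g(x)=x^*+(x-x^*,e_1)^pe_1$ shows. So at $T=b_k$ the optimal saving is $\log_p(b_k/p^k)+O(1)$ steps.

**Corollary 5.5.** Let $n\le\infty$ be the rank of $\Lambda$.

(a) Algorithm 2.1 with $m=\infty$ has R-order at least $\tau_n$ from all starting points near $x^*$. For every method there is a single $g$ satisfying Assumption 3.1, and there are starting points arbitrarily close to its fixed point, from which the R-order is at most $\tau_n$.

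(b) Let
$$\Sigma=\sum_{j\ge1}p^{-N(j)}\log\log(e^e/\lambda_{j+1})\in(0,\infty].$$
Then $c\Sigma\le1+\sup_k\log(b_k/p^k)\le C\Sigma$. In particular, the number of steps that can be saved is bounded if and only if $\Sigma<\infty$.

*Proof.* (a) We have $n_k\to n$, so $b_k^{1/k}\to\tau_n$. The first claim is then Theorem 4.2.

Given a method, form a new one that works in phases. Choose integers $s(i)\le i$ such that every positive integer occurs infinitely often. In phase $i$, compute the iterate $g^{s(i)}(0)$ and run the given method from that point for $i!$ steps. The first $i$ phases use $(1+o(1))\,i!$ evaluations.

Let $g$ be the map of Theorem 5.1 for the new method. If the given method had R-order above $\tau_n$ from some $g^s(0)$, the last points of the phases with $s(i)=s$ would violate that theorem. Finally, $g^s(0)\to x^*$ as $s\to\infty$.

(b) By (3.4), $\log(\tau_{n_k}/p)$ is comparable to $\sum_{j\ge n_k}p^{-N(j)}$. Both vanish when $n_k=\infty$. Summing over $k$ shows that $\sup_k\log(b_k/p^k)$ is comparable to
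$$\sum_jp^{-N(j)}\,\#\{k:n_k\le j\}.$$
Now $n_k\le j$ means $b_k\le\log(1/\lambda_{j+1})$, and $2^k\le b_k\le(p+1)^k$. So $1+\#\{k:n_k\le j\}$ is comparable to $\log\log(e^e/\lambda_{j+1})$. Since $1/p\le\sum_jp^{-N(j)}\le1$, the claim follows. ∎

## 6 Examples

The following examples evaluate the theory. We have not carried out numerical tests.

### 6.1 Newton's method in $\mathbb R^n$

For $p=2$ and $\Lambda=I$, equation (1.2) gives the following optimal orders. The last row is the depth at which Proposition 4.3 first guarantees an order above $2$.

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\tau_n$ | 2.6180 | 2.1117 | 2.0150 | 2.0010 |
| depth $N(n)$ | 1 | 3 | 6 | 10 |

The value $\tau_1=(3+\sqrt5)/2$ is the order suggested by scalar inverse interpolation. The lower bound concerns methods that see only the Newton steps. It does not apply to methods that evaluate the function and its Jacobian separately.

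The scalar test in [8] that shows a slowdown is $g(x)=x-\tan(x-\pi/4)$. This map in fact satisfies Assumption 3.1 with $p=3$. With that value of $p$ and full depth, Algorithm 2.1 has R-order at least $2+\sqrt2$ on it.

### 6.2 A boundary value problem

Let $g$ be Newton's map for $-u''=f(u)$ on $(0,1)$ with homogeneous Dirichlet conditions. Let $f$ be a polynomial and let $u^*$ be a nondegenerate solution. Take $X=H^2\cap H_0^1$ with norm $\|u''\|_{L^2}$, the sine basis, and $\lambda_j=1/j$. Then $\|\Lambda u\|=\pi\|u'\|_{L^2}$, so the optimization uses the $H_0^1$ inner product.

Pointwise multiplication is bounded from $H^1\otimes H^1$ to $H^1$. Expanding the inverse of the linearized operator in a Neumann series therefore verifies Assumption 3.1 with $p=2$. By Proposition 4.4, the lifted iteration with full depth converges Q-superquadratically. However, $\Sigma<\infty$, so over the whole class with these weights no method saves more than a bounded number of steps. The same holds for exponentially, and even doubly exponentially, decaying $\lambda_j$.

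## 7 Conclusion

The slowdown observed in [8] comes from the choice of objective. When the least-squares problem is posed for tensor powers of the residuals, the gain multiplies the order-$p$ term and no other terms appear. With full depth, the resulting method is optimal among all deterministic methods up to a bounded number of evaluations. A barrier remains, and it depends on the dimension. The order can be raised by an amount comparable to $p^{-N(n)}$ in dimension $n$, and not at all for a nonlinearity of infinite rank. In the latter case, the series $\Sigma$ measures the total saving.

These results are local, assume exact arithmetic, and require $p$ and $\Lambda$ to be known. We do not claim that the finite-depth orders $t_m$ are sharp.

## References

1. D. G. Anderson, Iterative procedures for nonlinear integral equations, *J. ACM* 12 (1965).
2. W. Arveson, Subalgebras of $C^*$-algebras III: Multivariable operator theory, *Acta Math.* 181 (1998).
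3. R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* 20 (1973).
4. A. Carbery, M. Christ and J. Wright, Multidimensional van der Corput and sublevel set estimates, *J. Amer. Math. Soc.* 12 (1999).
5. R. A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801.
6. M. J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660.
7. M. Dallas, Anderson acceleration for perturbed Newton methods, arXiv:2508.12513.
8. C. Evans, S. Pollock, L. G. Rebholz and M. Xiao, A proof that Anderson acceleration improves the convergence rate in linearly converging fixed point methods (but not in those converging quadratically), arXiv:1810.08455.
9. M. Golomb and H. F. Weinberger, Optimal approximation and error bounds, in *On Numerical Approximation*, University of Wisconsin Press, 1959.
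10. J. Jankowska, Theory of multivariate secant methods, *SIAM J. Numer. Anal.* 16 (1979).
11. C. J. Oates, T. Karvonen, A. L. Teckentrup, M. Strocchi and S. A. Niederer, Probabilistic Richardson extrapolation, *J. R. Stat. Soc. Ser. B* 87 (2025).
12. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, 1966.
13. S. Pollock and H. Schwartz, Benchmarking results for the Newton–Anderson method, arXiv:1911.05238.
14. L. G. Rebholz and M. Xiao, The effect of Anderson acceleration on superlinear and sublinear convergence, *J. Sci. Comput.* 96 (2023).
15. J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.
16. H. Woźniakowski, Maximal stationary iterative methods for the solution of operator equations, *SIAM J. Numer. Anal.* 11 (1974).
17. M. Xiao, Superlinear convergence of Anderson accelerated Newton's method for solving stationary Navier–Stokes equations, arXiv:2202.06700.
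18. R. DeVore, G. Petrova and P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, *Constr. Approx.* 37 (2013).
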